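\documentclass[conference,letterpaper]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\ox}{\otimes}
\newcommand{\1}{\mathbf{1}}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle#1|}
\newcommand{\proj}[1]{|#1\rangle\!\langle#1|}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title{When Can Unlimited Noisy Correlation Replace\\ Entanglement in Quantum Wiretap Coding?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
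We consider a finite-dimensional quantum wiretap channel, used without feedback, whose sender, receiver and eavesdropper hold $k$ copies of a fixed finite-dimensional state per channel use [M.~Cai and A.~Winter, arXiv:2402.13194]. We ask whether quantity can make up for quality: does the private capacity approach the entanglement-assisted capacity $C_E$ of the receiver's channel as $k$ grows? Our main result is a complete answer for all channels on which $C_E$ exceeds the unassisted classical capacity. The gap to $C_E$ either vanishes for large $k$, or is of exact order $1/\log k$, or stays bounded away from zero. The case that occurs is decided by an algebraic property of one copy of the sender-receiver marginal, and depends neither on the channel nor on the eavesdropper. The middle class contains qutrit-qubit states arbitrarily close to a product state, while every mixed two-qubit state is in the last class. We also characterise the states that can replace a secret key.
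\end{abstract}

\section{Introduction}
Perfect entanglement raises the classical capacity $C$ of a quantum channel to the entanglement-assisted capacity $C_E$ \cite{BSST}. Since ebits also provide a one-time pad, the same rate is then available in secret. Mixed states have been studied as a substitute in several settings: dense coding over the noiseless channel \cite{HHHLT,HP}; noisy channels with restricted encodings \cite{WH,Wang}; and the question whether every entangled state helps some channel \cite{BWY}, recently answered in the negative \cite{NotAll}. Cai and Winter \cite{CW} introduced a general model in which both the wiretap channel and the state shared by Alice, Bob and Eve are arbitrary. They point to maximal entanglement and secret key as its extreme cases.

In this work we determine which noisy states, in unlimited supply, are as good as these extreme cases. Distillability does not settle this, because the messages of a distillation protocol must pass through the channel whose capacity is being measured. A natural guess is that the state has to contain a pure entangled state which Alice and Bob can isolate locally. This is false. It suffices that they have a perfectly correlated bit which can be ``flipped'' in a sense defined below. From $k$ copies they then obtain of order $\log k$ ebits for a \emph{constant} amount of communication. We prove that on every channel with $C<C_E$ this condition is also necessary, and that the resulting speed of convergence is optimal unless pure entanglement is present.

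The closest earlier result is due to Horodecki \emph{et al.} \cite{HHHLT}. They gave a regularised formula for dense coding with unlimited copies of a state, and noted that it equals two bits per qubit for pure entangled states and one for bound entangled states. To our knowledge, it has not been asked which mixed states reach the value two. The communication needed to distil a single pair in specific noise models was studied in \cite{AY}.

For classical sources, the analogous question is governed by the common part of G\'acs and K\"orner \cite{GK}, through the tensorisation of strong data processing inequalities \cite{AG,LCV}. For quantum divergences tensorisation can fail \cite{Cao}. The complete inequalities of Gao and Rouz\'e \cite{GR} do tensorise, but the linear bound that we would need is false for some states (see Section \ref{sec:discussion}). Technically, we combine universal recovery maps \cite{SFR}, the complete positivity order argument of \cite{GR,GJLL} and a logarithmic Sobolev inequality \cite{TPK} with a new estimate for the coherence between different values of the common part.

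Section \ref{sec:scenario} describes the model and Section \ref{sec:prelim} collects the tools. The theorems are stated and proved in Section \ref{sec:main}, and examples follow in Section \ref{sec:discussion}.

\section{Communication scenario}
\label{sec:scenario}
All systems are finite-dimensional, and identity operators and maps are often omitted. A wiretap channel is a completely positive and trace preserving (cptp) map $\cN:A\to BE$. The assisting correlation is a state $\zeta^{A'B'E'}$. By restricting to supports, we assume that $\zeta^{A'}$ and $\zeta^{B'}$ have full rank.

\begin{definition}[\cite{CW}]
A code of length $n$ for $(\cN,\zeta)$ consists of a cptp modulation $\cE_m:A'^n\to A^n$ for each message $m$, and a decoding POVM on $B^nB'^n$. The \emph{assisted private capacity} $P(\cN,\zeta)$ is the supremum of the rates at which both the average error probability, and the average trace distance of Eve's state on $E^nE'^n$ from a fixed state, can be made to vanish.
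\end{definition}

It is shown in \cite{CW} that
\begin{equation}
\label{eq:P}
P(\cN,\zeta)=\sup\frac1n\bigl(I(U:B^nB'^n)-I(U:E^nE'^n)\bigr),
\end{equation}
where the supremum is over $n$ and over ensembles $\{q(u),\cE_u\}$ of modulations. We write $C$ and $C_E$ for the unassisted and entanglement-assisted classical capacities of $\cN_B=\Tr_E\circ\cN$. Our object of study is the gap
\[
g_k:=C_E-P(\cN,\zeta^{\ox k}),
\]
which is non-negative and non-increasing in $k$. It will be governed by the solutions of the linear equation
\begin{equation}
\label{eq:shared}
(T^{A'}\ox\1)\,\zeta^{A'B'}=(\1\ox T^{B'})\,\zeta^{A'B'}.
\end{equation}

\begin{definition}
An operator $T^{B'}$ is \emph{shared} if Eq.~\eqref{eq:shared} holds for some $T^{A'}$. Neither operator need be Hermitian. A \emph{common bit} is a solution $(P^{A'},P^{B'})$ consisting of two orthogonal projectors, that is, a pair of binary projective measurements whose outcomes always agree. A common bit is \emph{flippable} if $P^{B'}$ fails to commute with some shared operator.
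\end{definition}

\begin{definition}
The state $\zeta$ \emph{contains pure entanglement} if it has a common bit with the following property. The ranges of the two projectors factorise as $A_1\ox A_2$ and $B_1\ox B_2$, and after projection onto them the state of $A_1B_1$ is pure and entangled.
\end{definition}

\section{Preliminaries}
\label{sec:prelim}
We use the von Neumann entropy $S$, the (conditional) mutual information $I$ and the relative entropy $D$, all to base $2$. The Hilbert-Schmidt norm is $\|\cdot\|_2$ and the operator norm is $\|\cdot\|$. For any input state on $ZA^n$ we have $I(Z:B^n)\le nC_E$, and $I(Z:B^n)\le nC$ if $Z$ is classical.

We need four asymptotic coding theorems.
\begin{itemize}
\item The rate $C_E$ is achievable with $\log|A|$ ebits per channel use \cite{BSST,DHW}.
\item A pure entangled state yields ebits at a positive rate without communication \cite{BBPS}.
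\item If $\Theta^{JLG}$ is pure, then $\Theta^{JL}$ yields $S(J|G)$ ebits per copy, using $I(J:G)$ bits per copy sent from $J$ to $L$ (hashing \cite{DW,DHW}).
\item A variable $X$ known to Alice and Bob yields secret key at rate $S(X|E')$ without communication \cite{RK}.
\end{itemize}

The Hellinger distance $d(\rho,\nu)=\|\sqrt\rho-\sqrt\nu\|_2$ is a metric. By Lieb's concavity theorem its square is jointly convex, and it contracts under cptp maps. By \cite{SFR}, for every state $\sigma^{B'F}$ there is a cptp map $\cR:B'\to B'F$ such that, for \emph{every} extension $\omega^{QB'F}$ of $\sigma$, the squared fidelity of $\omega$ and $\cR(\omega^{QB'})$ is at least $2^{-I(Q:F|B')}$. H\"older's inequality gives $\Tr\sqrt\rho\sqrt\nu\ge\|\sqrt\rho\sqrt\nu\|_1^2$, and hence
\begin{equation}
\label{eq:recovery}
d\bigl(\omega,\cR(\omega^{QB'})\bigr)^2\le 2I(Q:F|B')_\omega .
\end{equation}

Next, let $\Lambda$ be a cptp map on a system $R$ that has a full-rank fixed state. By \cite{Lin,KI,HJPW}, there is a decomposition $R=\bigoplus_xL_x\ox R_x$, with projectors $\Pi_x$ onto the summands, in which all Kraus operators of $\Lambda$ have the form $\bigoplus_x\1\ox M_x$. Furthermore, there are full-rank states $\sigma_x$ on $R_x$ such that $\Lambda_m=\frac1m\sum_{j=1}^m\Lambda^j$ converges to
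\begin{equation}
\label{eq:cesaro}
\Lambda_\infty(\rho)=\bigoplus_x(\Tr_{R_x}\Pi_x\rho\Pi_x)\ox\sigma_x .
\end{equation}

We shall use a form of Kosaki's variational formula \cite{Kos,LR}. Let $\rho,\nu$ be states with $\supp\rho\subset\supp\nu$. For $t>0$ and any operator $H$, put
\begin{align*}
q_t(H)&=\|\sqrt\nu H\|_2^2+t\|H\sqrt\rho\|_2^2,\\
f_t(H)&=2\operatorname{Re}\Tr H^\dagger(\rho-\nu)-q_t(H).
\end{align*}
Diagonalise $\nu=\sum_ia_i\proj{u_i}$ and $\rho=\sum_jb_j\proj{v_j}$ on $\supp\nu$, and let $m_{ij}=|\langle u_i|v_j\rangle|^2$. The operator
\[
H_t=\sum_{ij}\frac{b_j-a_i}{a_i+tb_j}\,\ket{u_i}\langle u_i|v_j\rangle\bra{v_j}
\]
solves $\nu H_t+tH_t\rho=\rho-\nu$. It therefore maximises $f_t$, and
\begin{align}
f_t(H)&=f_t(H_t)-q_t(H-H_t),\label{eq:square}\\
f_t(H_t)&=\sum_{ij}m_{ij}\frac{(b_j-a_i)^2}{a_i+tb_j}.\label{eq:max}
\end{align}
With $d\mu=(1+t)^{-2}dt$ we have $\int_0^\infty\frac{(b-a)^2}{a+tb}d\mu=b\ln\frac ba-b+a$, so that
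\begin{equation}
\label{eq:kosaki}
D(\rho\|\nu)\ln2=\int_0^\infty f_t(H_t)\,d\mu .
\end{equation}

\begin{lemma}
\label{lem:estimates}
If $\rho\le\kappa\nu$ and $d(\rho,\nu)^2\le h$, then
\begin{gather}
\int_1^\infty\! f_t(H_t)\,d\mu\le h,\quad\int_0^\infty\!\|\sqrt\nu H_t\|_2^2\,d\mu\le4h,\label{eq:est1}\\
\sqrt t\,\|H_t\|\le1+\sqrt\kappa\quad\text{for }t\le1,\label{eq:est2}\\
D(\rho\|\nu)\ln2\le4h\Bigl(1+\ln\Bigl(1+\frac{1+\kappa}h\Bigr)\Bigr).\label{eq:est3}
\end{gather}
Here and below, expressions like the last are $0$ at $h=0$.
\end{lemma}

\begin{proof}
The bounds increase with $h$, so assume $h=d(\rho,\nu)^2=\sum_{ij}w_{ij}$, where $w_{ij}=m_{ij}(\sqrt{a_i}-\sqrt{b_j})^2$. Note that
\[
\frac{(b-a)^2}{(\sqrt a-\sqrt b)^2}\le2(a+b)\le4\max(a,b).
\]
The first bound in \eqref{eq:est1} now follows from Eq.~\eqref{eq:max} and $\mu([1,\infty))=\frac12$. The second follows from $\int_0^\infty\frac{a\,d\mu}{(a+tb)^2}\le\frac1{\max(a,b)}$.

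For \eqref{eq:est2}, write $H_t=(1+t)M-\1$ on $\supp\nu$, where $\bra{u_i}M\ket{v_j}=\frac{b_j}{a_i+tb_j}\langle u_i|v_j\rangle$. The identity $\frac{\sqrt{ab}}{a+b}=\int_{\mathbb R}\frac{(b/a)^{is}}{2\cosh\pi s}ds$ gives
\[
\sqrt t\,M=\int_{\mathbb R}\nu^{-is}\,\nu^{-1/2}\rho^{1/2}\,(t\rho)^{is}\frac{ds}{2\cosh\pi s}.
\]
This has norm at most $\frac12\sqrt\kappa$, because $\|\nu^{-1/2}\rho^{1/2}\|^2\le\kappa$.

Finally, $\int_0^\infty\frac{\max(a,b)}{a+tb}d\mu\le1+\ln(1+\frac ba)$. Hence Eq.~\eqref{eq:kosaki} is at most $4\sum w_{ij}(1+\ln(1+b_j/a_i))$. Since $\sum w_{ij}b_j/a_i\le1+\Tr\rho^2\nu^{-1}\le1+\kappa$, Jensen's inequality gives \eqref{eq:est3}.
\end{proof}

We end this section with a version of the logarithmic Sobolev inequality of Temme, Pastawski and Kastoryano \cite{TPK}, and a short proof of the form that we use.

\begin{lemma}
\label{lem:lsi}
For every finite set of full-rank states there is a constant $K$ with the following property. If $\tau=\tau_1\ox\cdots\ox\tau_N$ has all its factors in the set, then for every state $\theta$,
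\[
D(\theta\|\tau)\le K\sum_{i=1}^Nd(\theta,\tau_i\ox\Tr_i\theta)^2 .
\]
\end{lemma}

\begin{proof}
For each state $\tau'$ of the set choose an operator basis $e_0=\1,e_1,\ldots$, orthonormal for the inner product $\Tr e^\dagger\tau'e'$. Let $\kappa$ bound the norms of all these operators, and let $\beta$ bound the sizes of the bases. Expand $\sqrt\theta=\sum_\alpha c_\alpha\sqrt\tau e_\alpha$ with $e_\alpha=\bigotimes_ie_{\alpha_i}$, so that $\sum|c_\alpha|^2=1$. Let $|\alpha|$ count the non-zero entries of $\alpha$. The expansion of $\sqrt{\tau_i\ox\Tr_i\theta}$ has only terms with $\alpha_i=0$, so
\[
w:=\sum_\alpha|\alpha||c_\alpha|^2\le\sum_id(\theta,\tau_i\ox\Tr_i\theta)^2 .
\]
Put $f=\sum_{|\alpha|\le4w}c_\alpha e_\alpha$. By Markov's inequality, $\|\sqrt\theta-\sqrt\tau f\|_2\le\frac12$.

Let $z_i$ be independent variables, equal to $2\kappa$ with probability $\frac13$ and to $-\kappa$ otherwise. The trace $\Tr\tau e_\alpha e_{\alpha'}^\dagger e_{\alpha''}e_{\alpha'''}^\dagger$ is a product over the sites. A factor with $j$ non-zero indices vanishes if $j=1$, and otherwise has modulus at most $\kappa^j\le\mathbb Ez_i^j$. Setting $g=\sum_{|\alpha|\le4w}|c_\alpha|\prod_{i:\alpha_i\ne0}z_i$, we get
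\[
\|ff^\dagger\sqrt\tau\|_2^2\le\mathbb Eg^4\le27^{4w}(\mathbb Eg^2)^2\le2^{Kw}.
\]
The middle step is Bonami's inequality for polynomials of degree at most $4w$ in these variables \cite[Ch.~10]{OD}. The last holds for a suitable $K$ because $\mathbb Eg^2\le(2\kappa^2\beta)^{4w}$, by the Cauchy-Schwarz inequality.

If $M$ is a projector with $\Tr\theta M\ge\frac9{16}$, then
\[
\tfrac1{16}\le\|M\sqrt\tau f\|_2^2\le\|M\sqrt\tau\|_2\,\|ff^\dagger\sqrt\tau\|_2,
\]
so $-\log\Tr\tau M\le Kw+8$. Apply this to $\theta^{\ox m}$ and $\tau^{\ox m}$, for which $w$ becomes $mw$. By the quantum Stein lemma \cite{HiaiPetz}, there are projectors with $\Tr\theta^{\ox m}M\to1$ and $-\frac1m\log\Tr\tau^{\ox m}M\to D(\theta\|\tau)$. Thus $D(\theta\|\tau)\le Kw$.
\end{proof}

\section{Main result}
\label{sec:main}
Fix a purification $\ket\psi^{A'B'F}$ of $\zeta$, where $F$ includes $E'$. Let $\sigma=\psi^{B'F}$, let $R\subset B'\ox F$ be its support, and let $\Pi=\1-\Pi^\perp$ be the projector onto $R$.

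\begin{remark}
\label{rem:reformulation}
The vector $\ket\psi$ has full Schmidt rank in $A'\ox R$. Therefore an operator $T$ on $B'$ is shared if and only if $TR\subset R$. The shared operators thus form an algebra, which need not be closed under adjoints. A projector on $B'$ that commutes with $\sigma$ is Bob's half of a common bit, as one sees from a Schmidt basis of joint eigenvectors.

Suppose that $\zeta$ contains pure entanglement, and let $\ket0,\ket1\in B_1$ be two Schmidt vectors. Then $\proj0\ox\1^{B_2}$ belongs to a common bit, and $\ket1\!\bra0\ox\1^{B_2}$ is shared. This bit is flippable, so the three cases below are exclusive and exhaustive.
\end{remark}

\begin{theorem}
\label{thm:main}
Let $\cN$ be a wiretap channel with $C<C_E$, and let $\zeta^{A'B'E'}$ be any state.
\begin{enumerate}
\item[(i)] If $\zeta$ contains pure entanglement, then $g_k=0$ for all large $k$.
\item[(ii)] If $\zeta$ has a flippable common bit but contains no pure entanglement, then $g_k=\Theta(1/\log k)$.
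\item[(iii)] If $\zeta$ has no flippable common bit, then $\inf_kg_k>0$.
\end{enumerate}
The implied constants depend on $\cN$ and $\zeta$.
\end{theorem}

Unlimited secret key gives the private rate $C$. The next theorem identifies the states that guarantee this rate on all channels, and shows that here there is no intermediate class. The test case is the public bit channel $\cB$, given by the isometry $\ket y\mapsto\ket y^B\ket y^E$ for $y=0,1$, which has $C=1$.

\begin{theorem}
\label{thm:key}
If the outcome $X$ of some common bit of $\zeta$ has $S(X|E')>0$, then every wiretap channel satisfies $P(\cN,\zeta^{\ox k})\ge C$ for all large $k$. Otherwise, $\sup_kP(\cB,\zeta^{\ox k})<1$.
\end{theorem}

Before the proofs, note that case (iii) can be recognised by linear algebra. If both operators in Eq.~\eqref{eq:shared} are Hermitian, their spectral projectors are common bits. Thus one only has to check whether, on Bob's side, the Hermitian solutions commute with all solutions.

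We begin with the protocol for case (ii).

\begin{lemma}
\label{lem:distil}
If $\zeta$ has a flippable common bit, there are $b,c>0$ such that for every large $k$, one can distil $c\log k$ ebits per copy of $\zeta^{\ox k}$, with at most $b$ bits per copy sent from Alice to Bob.
\end{lemma}

\begin{proof}
Let $P_0+P_1=\1$ be Bob's measurement, and write $P_x\ket\psi=\sqrt{p_x}\ket{\psi_x}$ with unit vectors $\ket{\psi_x}$. As the shared operators form an algebra, after exchanging the labels if necessary there is a shared $T=P_0TP_1\ne0$. If $T^{A'}$ is its partner, then
\[
\sqrt{p_1}\,T\ket{\psi_1}=T\ket\psi=P_0T^{A'}\ket\psi=\sqrt{p_0}\,T^{A'}\ket{\psi_0}.
\]
This vector is non-zero because $\zeta^{B'}$ has full rank. Rescaling, we obtain operators $T_0$ on $A'$ and $T_1$ on $B'$ with
\begin{equation}
\label{eq:flip}
T_0\ket{\psi_0}=T_1\ket{\psi_1},\quad\text{a unit vector.}
\end{equation}

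We have $\ket\psi^{\ox k}=\sum_{z\in\{0,1\}^k}\sqrt{p(z)}\bigotimes_j\ket{\psi_{z_j}}$, where $p(z)=\prod_jp_{z_j}$, and each party has coherent access to $z$. Let $r=\lfloor p_1k/2\rfloor$. For large $k$, the strings with at least $r$ ones have probability at least $\frac12$. Hence for some $a$, the set $\cC$ of such strings $v$ with $\sum_jjv_j\equiv a\pmod k$ has probability at least $\frac1{2k}$. (This is the checksum of Varshamov and Tenengolts \cite{VT}.)

The \emph{star} of $v\in\cC$ consists of the $r$ strings obtained by changing one of the first $r$ ones of $v$ to zero. Each of them has probability $p(v)p_0/p_1$. A string $z$ in a star determines the changed position, which is $a-\sum_jjz_j$ modulo $k$. So the stars are disjoint, and for large $k$ their total probability is at least $\frac{rp_0}{2kp_1}\ge\frac{p_0}5$.

Alice and Bob each measure which star, if any, contains $z$. Their outcomes agree. If they find a star, they keep only its $r$ variable positions. These are in a uniform superposition over the location $j$ of the single zero. Each party writes $j$ coherently into a new register, $J$ for Alice and $J'$ for Bob. Controlled on $J$, Alice applies the filter $T_0/\|T_0\|$ at position $j$. It succeeds with probability $\|T_0\|^{-2}$, and she reports success with one bit. By Eq.~\eqref{eq:flip} the resulting state is
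\[
\ket\Theta=\frac1{\sqrt r}\sum_{j=1}^r\ket j^J\ket j^{J'}\ox T_1^{(j)}\ket{\psi_1}^{\ox r},
\]
where $T_1^{(j)}$ acts on \emph{Bob's} $j$th system.

Let $G=A'^rF^r$. The state $\Theta^{JG}$ is classical on $J$, and all its conditional states are at most $\|T_1\|^2(\psi_1^{A'F})^{\ox r}$. Hence $I(J:G)\le b':=\log\|T_1\|^2$ and $S(J|G)\ge\log r-b'$. Apply hashing between $J$ and $J'B'^r$ to the successful blocks. Per copy of $\zeta^{\ox k}$, this gives at least $\frac{p_0}{5\|T_0\|^2}(\log r-b')$ ebits for at most $1+b'$ bits.
\end{proof}

For the converse, we show that a system $Q$ which is nearly as correlated with $B'$ as with $B'F$ is essentially correlated with a classical variable only. From now on, $K$ denotes constants that depend only on $\zeta^{A'B'}$ and may change from line to line. In particular they do not depend on $Q$.

\begin{lemma}
\label{lem:common}
If $\zeta$ contains no pure entanglement, there are non-zero projectors $P_x$ $(x\in\cX)$ on $B'$, summing to $\1$ and commuting with $\sigma$, with the following property. Put $\sigma_x=P_x\sigma/\Tr P_x\sigma$. For every extension $\omega^{QB'F}$ of $\sigma$, the state $\nu=\sum_x(\Tr_{B'F}P_x\omega)\ox\sigma_x$ satisfies
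\[
\omega\le K\nu,\qquad d(\omega,\nu)^2\le K\,I(Q:F|B')_\omega .
\]
\end{lemma}

\begin{proof}
Take $\cR$ from Eq.~\eqref{eq:recovery}. The case of trivial $Q$ gives $\cR(\sigma^{B'})=\sigma$. Since $\sigma^{B'}$ has full rank, all outputs of $\cR$ are supported on $R$. Thus $\Lambda=\cR\circ\Tr_F$ is a cptp map on $R$ that fixes $\sigma$. Decompose $R$ as for Eq.~\eqref{eq:cesaro}. Then $\sigma=\bigoplus_xp_x\alpha_x\ox\sigma_x$ with full-rank states $\alpha_x$, and $\Lambda^\dagger$ fixes every element of the algebra $\mathfrak F=\bigoplus_x\cL(L_x)\ox\1$.

We claim that all $L_x$ are one-dimensional. For a projector $M\in\mathfrak F$, the operator $T=\cR^\dagger(M)$ on $B'$ satisfies $0\le T\le\1$ and $\Pi T\Pi=M$. This forces $T\Pi=M$. By linearity, $\cR^\dagger(M)\Pi=M$ for all $M\in\mathfrak F$. The map $T\mapsto T\Pi$ is injective, because $\sigma^{B'}$ has full rank. It follows that $\cR^\dagger$ is a unital $*$-homomorphism on $\mathfrak F$. So $P_x=\cR^\dagger(\Pi_x)$ are projectors summing to $\1$. They commute with $\sigma$, since $P_x\sigma=\Pi_x\sigma$ is Hermitian.

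The range of $P_x$ factorises as $B_1\ox B_2$, where operators on $B_1$ act on $\ket\psi$ exactly as the corresponding operators on $L_x$ do. By uniqueness of purifications, Alice's corresponding subspace factorises as $A_1\ox A_2$, with $A_1$ purifying $\alpha_x$. Given the outcome $x$, the state of $A_1B_1$ is therefore pure with Schmidt rank $|L_x|$. This proves the claim. In particular $\nu=\Lambda_\infty(\omega)$.

The Kraus operators of $\Lambda_m$ lie in $\bigoplus_x\cL(R_x)$, which is the span of those of $\Lambda_\infty$. So the Choi matrix of $\Lambda_m$ is supported within the support of its limit. For some fixed $m$, the map $\Gamma=2\Lambda_m-\Lambda_\infty$ is therefore cptp, and it fixes $\nu$. Convexity and contractivity give
\[
d(\Lambda_m(\omega),\nu)^2\le\tfrac12d(\Gamma(\omega),\Gamma(\nu))^2\le\tfrac12d(\omega,\nu)^2 .
\]
Together with the triangle inequality, they also give $d(\omega,\Lambda_m(\omega))\le m\,d(\omega,\Lambda(\omega))$. Hence $d(\omega,\nu)\le4m\,d(\omega,\Lambda(\omega))$, and Eq.~\eqref{eq:recovery} proves the second assertion.

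For the first, combine the pinching inequality $\omega\le|\cX|\sum_xP_x\omega P_x$ with $P_x\omega P_x\le|R_x|(\Tr_{B'F}P_x\omega)\ox\Pi_x$ and $\Pi_x\le K\sigma_x$.
\end{proof}

Let $X$ be the outcome of the measurement $\{P_x\}$. Let $W$ denote the system $B'$ after the pinching $\rho\mapsto\sum_xP_x\rho P_x$, so that $X$ is a classical part of $W$. The next lemma is the only place in the converse where flippability enters.

\begin{lemma}
\label{lem:single}
Suppose that $\zeta$ contains no pure entanglement. Let $\omega^{QB'F}$ extend $\sigma$, and put $\ell=I(Q:F|B')$. Then
\begin{equation}
\label{eq:single-log}
I(Q:B')-I(Q:X)\le K\ell\log(2+1/\ell).
\end{equation}
If $\zeta$ has no flippable common bit, then also
\begin{equation}
\label{eq:single-lin}
I(Q:B')-I(Q:W)\le K\ell .
\end{equation}
\end{lemma}

\begin{proof}
Let $\omega',\nu'$ be the marginals of $\omega,\nu$ on $QB'$, and let a bar denote pinching. Expanding the logarithms block by block, we find
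\begin{align*}
D(\omega\|\nu)&=I(Q:B'F)-I(Q:X),\\
D(\omega'\|\nu')&=I(Q:B')-I(Q:X),\\
D(\bar\omega'\|\nu')&=I(Q:W)-I(Q:X).
\end{align*}
By Lemma \ref{lem:common}, $\omega'\le K\nu'$ and $d(\omega',\nu')^2\le h:=d(\omega,\nu)^2\le K\ell$. So Eq.~\eqref{eq:est3} gives Eq.~\eqref{eq:single-log}.

For the second claim, let $f_t,q_t$ belong to the pair $(\omega,\nu)$, and call its maximiser $G_t$. It acts on $\supp\nu$, so $\Pi^\perp G_t=0$. On operators of $QB'$, the functions $f_t,q_t$ coincide with those of the pair $(\omega',\nu')$, whose maximiser we call $H_t$. By Eqs.~\eqref{eq:square} and \eqref{eq:kosaki},
\begin{equation}
\label{eq:loss}
\ell\ln2=\int_0^\infty\! q_t(H_t-G_t)\,d\mu\ge\int_0^\infty\! t\|\Pi^\perp H_t\sqrt\omega\|_2^2\,d\mu .
\end{equation}
On pinched operators, $f_t$ also coincides with the function of the pair $(\bar\omega',\nu')$. To bound $D(\bar\omega'\|\nu')$ from below, use the trial operator $\bar H_t$ for $t\le1$ and $0$ for $t>1$. Write $H^\circ=H-\bar H$. Then
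\begin{align}
&\bigl(I(Q:B')-I(Q:W)\bigr)\ln2\nonumber\\
&\qquad\le\int_0^1q_t(H_t^\circ)\,d\mu+\int_1^\infty f_t(H_t)\,d\mu\nonumber\\
&\qquad\le5h+\int_0^1t\|H_t^\circ\sqrt\omega\|_2^2\,d\mu .\label{eq:coherence}
\end{align}
In the last step we used Eq.~\eqref{eq:est1} and $\|\sqrt{\nu'}H_t^\circ\|_2\le\|\sqrt{\nu'}H_t\|_2$, which holds since $\nu'$ is block diagonal.

Let $T$ be an operator on $B'$ with $\Pi^\perp T\sqrt{\sigma_x}=0$. Then $TP_xR\subset R$, so $TP_x$ is shared. As $P_x$ is not flippable, $(\1-P_x)TP_x=0$. A seminorm on a finite-dimensional space is dominated by a multiple of any seminorm whose kernel is contained in its own. Consequently
\[
\|(\1-P_x)T\sqrt{\sigma_x}\|_2^2\le K\|\Pi^\perp T\sqrt{\sigma_x}\|_2^2\quad\text{for all }T,x.
\]
For $H$ on $QB'$, apply this to each matrix block, with respect to $Q$, of $H(\Tr_{B'F}P_x\omega)^{1/2}$. Sum over the blocks and over $x$. Since the $\sigma_x$ have orthogonal supports, the result is $\|H^\circ\sqrt\nu\|_2^2\le K\|\Pi^\perp H\sqrt\nu\|_2^2$. Using $\omega\le K\nu$, we get for $t\le1$
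\begin{align*}
t\|H_t^\circ\sqrt\omega\|_2^2&\le Kt\|\Pi^\perp H_t\sqrt\nu\|_2^2\\
&\le2Kt\|\Pi^\perp H_t\sqrt\omega\|_2^2+2Kt\|H_t\|^2h .
\end{align*}
By Eq.~\eqref{eq:est2}, $t\|H_t\|^2$ is bounded by a constant. Substituting into Eq.~\eqref{eq:coherence} and using Eq.~\eqref{eq:loss} proves Eq.~\eqref{eq:single-lin}.
\end{proof}

\begin{lemma}
\label{lem:many}
Suppose that $\zeta$ contains no pure entanglement. Consider any extension of $\sigma^{\ox N}$ to $QB'^NF^N$, put $\ell=I(Q:F^N|B'^N)$, and let $Y$ be the outcome of any measurement on $Q$. Then, with $K$ independent of $N$,
\begin{align}
I(Q:B'^N)-I(Q:X^N)&\le K\ell\log(2+N/\ell),\label{eq:many-log}\\
I(Y:W^N|X^N)&\le K\ell .\label{eq:many-meas}
\end{align}
If $\zeta$ has no flippable common bit, then also
\begin{equation}
\label{eq:many-lin}
I(Q:B'^N)-I(Q:W^N)\le K\ell .
\end{equation}
\end{lemma}

\begin{proof}
Let $\ell_i=I(QB'_{\ne i}:F_i|B'_i)$. The copies are independent, so the chain rule gives
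\[
\ell=\sum_iI(QB'_{\ne i}F_{<i}:F_i|B'_i)\ge\sum_i\ell_i .
\]
Replace the systems $B'_i$ by $X_i$ one at a time. Step $i$ lowers the mutual information with $Q$ by $I(Q_i:B'_i)-I(Q_i:X_i)$, where $Q_i=QX_{<i}B'_{>i}$. By data processing, $I(Q_i:F_i|B'_i)\le\ell_i$. Since $s\log(2+1/s)$ is increasing and concave, Eq.~\eqref{eq:single-log} implies Eq.~\eqref{eq:many-log}. The same argument with $W_i$ in place of $X_i$ derives Eq.~\eqref{eq:many-lin} from Eq.~\eqref{eq:single-lin}.

For Eq.~\eqref{eq:many-meas}, let $\theta$ be the state of $W^N$ given $(y,x^N)$. Let $\tau_x=\Tr_F\sigma_x$, which has full rank on the range of $P_x$. Averaging over $(y,x^N)$ and using Lemma \ref{lem:lsi},
\begin{align*}
I(Y:W^N|X^N)&=\mathbb E\,D(\theta\|\tau_{x_1}\ox\cdots\ox\tau_{x_N})\\
&\le K\sum_i\mathbb E\,d(\theta,\tau_{x_i}\ox\Tr_i\theta)^2 .
\end{align*}
Consider the pair $\omega,\nu$ of Lemma \ref{lem:common} for copy $i$, with $YW_{\ne i}$ in the role of $Q$. The $i$th expectation above is the squared distance between their images under the map $B'_iF_i\to W_i$. It is therefore at most $K\ell_i$.
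\end{proof}

Eq.~\eqref{eq:many-meas} controls only measured information. The last lemma shows that this suffices close to the rate $C_E$. Fix an informationally complete measurement on $B$, and let $Y_j$ be its outcome on the $j$th channel output.

\begin{lemma}
\label{lem:channel}
If $C<C_E$, there is an $\epsilon>0$ such that for no $n$ is there an input state on $VZA^n$, with $V$ classical, that satisfies both
\[
I(VZ:B^n)\ge n(C_E-\epsilon),\qquad I(Y^n:Z|V)\le n\epsilon .
\]
\end{lemma}

\begin{proof}
Suppose that both hold for some $0<\epsilon<1$. They still hold if we permute the inputs uniformly at random and include the permutation in $V$. Then $t_s=I(B_j:VZB_{\mathcal S})$, for $j\notin\mathcal S$, depends only on $s=|\mathcal S|$. We have $t_0\le\cdots\le t_{n-1}\le C_E$, and $\sum_st_s\ge I(VZ:B^n)$ by the chain rule. For $m=\lfloor n\sqrt\epsilon\rfloor$ this implies $(m+1)(C_E-t_m)\le n\epsilon$, hence $t_m\ge C_E-\sqrt\epsilon$.

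Put $Z'=ZB_1\ldots B_m$ and $V_j=VY_{m+1}\ldots Y_{j-1}$. Then
\begin{align*}
\sum_{j>m}I(Y_j:Z'|V_j)&=I(Y_{m+1}\ldots Y_n:Z'|V)\\
&\le n\epsilon+2m\log|B| .
\end{align*}
So for some $j>m$,
\[
I(Y_j:Z'|V_j)\le\delta:=\frac{\epsilon+2\sqrt\epsilon\log|B|}{1-\sqrt\epsilon}.
\]
Let $\gamma$ be the state of $V_jB_jZ'$. Obtain $\gamma'$ from it by replacing each state conditioned on $V_j$ with the product of its marginals. After $B_j$ is measured, the two states differ by at most $\sqrt{2\delta}$ in trace norm, by Pinsker's inequality. The measurement has a linear left inverse, of some finite diamond norm $\kappa$. Thus $\|\gamma-\gamma'\|_1\le\kappa\sqrt{2\delta}$.

The conditional entropy $S(B_j|V_jZ')$ has a modulus of continuity that depends only on $|B|$ \cite{AF}. Hence $I(B_j:Z'|V_j)\le\eta(\epsilon)$, where $\eta$ is independent of $n$ and of the input, and $\eta(\epsilon)\to0$ as $\epsilon\to0$. Since $V_j$ is classical,
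\[
C_E-\sqrt\epsilon\le t_m\le I(B_j:V_j)+I(B_j:Z'|V_j)\le C+\eta(\epsilon).
\]
This is false for small $\epsilon$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
\emph{Achievability.} Suppose that Alice and Bob have $e=\log|A|+C_E$ ebits per channel use. They measure $C_E$ of these to pad the message, and spend the rest on an entanglement-assisted code. A nearly pure state is nearly uncorrelated with every other system, so the pad is secret whatever Eve holds. This achieves the private rate $C_E$.

In case (i), the ebits can be obtained from $\zeta^{\ox k}$ without communication once $k$ is large. In case (ii), apply Lemma \ref{lem:distil} to $ne/(c\log k)$ of the $n$ available copies of $\zeta^{\ox k}$. As $C_E>0$, the channel $\cN_B$ is not constant, and so $C>0$. The messages of the distillation protocol need not be secret. They occupy a fraction $be/(cC\log k)$ of the channel uses, and the remaining uses carry private information at rate $C_E$. All communication is forward, so Alice's operations compose to a single modulation. Hence $g_k=O(1/\log k)$.

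\emph{Converse.} Take any ensemble of modulations $\cE_u:A'^N\to A^n$ with $N=kn$, and define $g$ by
\[
I(U:B^nB'^N)=n(C_E-g).
\]
By Eq.~\eqref{eq:P}, it suffices to bound $g$ from below. Put $Q=UB^n$ and $\ell=I(Q:F^N|B'^N)$. We have
\begin{equation}
\label{eq:start}
n(C_E-g)\le I(U:B^n)+I(Q:B'^N).
\end{equation}
Any system $Z$ produced from $B'^NF^N$ is independent of $U$, so
\begin{equation}
\label{eq:identity}
I(U:B^n)+I(Q:Z)=I(UZ:B^n).
\end{equation}
For $Z=B'^NF^N$ the right hand side is at most $nC_E$. Comparison with Eq.~\eqref{eq:start} gives $\ell\le ng$.

In case (ii), insert Eq.~\eqref{eq:many-log} into Eq.~\eqref{eq:start}, and use Eq.~\eqref{eq:identity} with $Z=X^N$. Since $I(UX^N:B^n)\le nC$, we obtain
\[
C_E-C\le g+Kg\log(2+k/g).
\]
The right hand side increases with $g$. At $g=c'/\log k$ it tends to $Kc'$ as $k\to\infty$. Choosing $0<c'<(C_E-C)/K$ shows that $g\ge c'/\log k$ for all large $k$.

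In case (iii), let $V=UX^N$ and $Z=W^N$. Eqs.~\eqref{eq:many-lin}, \eqref{eq:start} and \eqref{eq:identity} give
\[
I(VZ:B^n)\ge n\bigl(C_E-(1+K)g\bigr).
\]
Eq.~\eqref{eq:many-meas}, applied to the outcome $UY^n$, gives
\[
I(Y^n:Z|V)\le I(UY^n:W^N|X^N)\le Kng .
\]
Lemma \ref{lem:channel} now forces $g>\epsilon/(1+K)$, independently of $k$ and $n$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:key}]
If $kS(X|E')>C$, Alice and Bob extract enough key without communication to pad a capacity-achieving code.

Suppose instead that Eve can determine the outcome of every common bit. Then $\zeta$ contains no pure entanglement, since she could not determine the bit in Remark \ref{rem:reformulation}. Take $\{P_x\}$, $X$ and $W$ as above. Each $P_x$ belongs to a common bit, so Eve can obtain $X$ by a measurement on $E'$. Consequently, pinching $B'$ does not change $\zeta^{A'B'}$.

Both marginals of $\cB$ are the same complete measurement; call its $n$ outcomes $Y^n$. Take any ensemble of modulations on $N=kn$ copies, and put $Q=UY^n$. Then
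\begin{align*}
&I(U:Y^nB'^N)-I(U:Y^nE'^N)\\
&\quad\le I(U:W^N|Y^nX^N)\le I(Q:W^N|X^N)=:s .
\end{align*}
Since $U$ is independent of $B'^NF^N$, we have $I(Q:B'^NF^N)\le n$. Also $I(Q:B'^N)\ge s$, so $\ell=I(Q:F^N|B'^N)\le n-s$. As $Q$ is classical, Eq.~\eqref{eq:many-meas} gives $s\le K(n-s)$. By Eq.~\eqref{eq:P}, $P(\cB,\zeta^{\ox k})\le K/(1+K)$ for all $k$.
\end{proof}

\section{Discussion}
\label{sec:discussion}
We have determined which noisy correlations can stand in for entanglement or for key when their supply is unlimited. For the noiseless qubit channel, Theorem \ref{thm:main} says that the dense coding capacity of \cite{HHHLT} equals two bits per qubit if and only if the state has a flippable common bit. These are also exactly the states that admit one-way distillation with arbitrarily little communication per ebit. One direction is Lemma \ref{lem:distil}. For the other, any such protocol could replace that lemma in the achievability proof.

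A simple member of the middle class is a Bell pair $\ket\Phi=(\ket{00}+\ket{11})/\sqrt2$ in which Alice's level $1$ may leak to a third level:
\[
\zeta^{A'B'}=(1-\lambda)\proj\Phi+\lambda\proj2\ox\proj1,\quad0<\lambda<1 .
\]
The projectors $\proj0$ on both sides form a common bit. It is flippable, because $T^{A'}=\ket0\!\bra1$ and $T^{B'}=\ket1\!\bra0$ solve Eq.~\eqref{eq:shared}. The state contains no pure entanglement, since $B_1$ would have to be the whole qubit and $A_1$ the whole qutrit. So it attains $C_E$ in the limit on every wiretap channel, even when $\lambda$ is close to $1$ and Eve holds a purification.

The picture changes if both levels leak equally:
\[
\zeta^{A'B'}=(1-\lambda)\proj\Phi+\lambda\proj2\ox\tfrac12\1 .
\]
The support now contains $\ket2\ox B'$, which forces every shared operator to be a scalar. This state is in class (iii), however small $\lambda>0$ is.

Every mixed two-qubit state is in class (iii) too. Indeed, if it has a non-trivial common bit, its support is spanned by $\ket{00}$ and $\ket{11}$ in the bases of that bit, and so all shared operators are diagonal. In particular, a partially dephased Bell pair whose purification is held by Eve can replace secret key, by Theorem \ref{thm:key}, but cannot replace entanglement.

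Cai and Winter \cite{CW} observed that every correlated $\zeta^{A'B'}$ that is independent of Eve gives $P(\cB,\zeta)>0$. Theorem \ref{thm:key} complements this: without a non-trivial common bit, the rate stays bounded away from one for any number of copies. For classical $\zeta$ independent of Eve, this is the familiar limitation on key per bit of communication \cite{AG,LCV}.

The middle class has no classical counterpart, because the shared operators of a separable state commute. (Bob's factor of any product vector in the support is an eigenvector of all of them, and these factors span $B'$.) The class arises because the shared algebra need not be closed under adjoints. Non-Hermitian operators enter the quantum maximal correlation in a related way \cite{Beigi}. For states of this class, Eq.~\eqref{eq:single-lin} must fail for every $K$, since otherwise the converse for case (iii) would apply to them. The logarithm in Eq.~\eqref{eq:single-log} therefore cannot be dropped.

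We have not determined the value of $\lim_kP(\cN,\zeta^{\ox k})$ in class (iii), nor the leading constant in class (ii). It also remains open how the classification changes if Bob may send messages back at a vanishing rate.

\end{document}
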